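# Optimal Stochastic Finite Learning of Monomials without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Reischuk and Zeugmann showed that a monomial over $n$ variables can be identified exactly, with confidence $1-\delta$, from $O(\log(n/\delta))$ binomially distributed positive examples, provided the learner is told an interval containing the parameter $p$ of the distribution. We remove this proviso, replace $n$ by the number $k\ge1$ of irrelevant variables, and determine the *optimal average sample size*. A single learner, which knows neither $p$ nor $k$, stops after $\ln((k+1)/\delta)/I$ examples on average, up to lower order terms, where $I$ is an explicit function of $k$ and $p$. We prove matching lower bounds for *all* learners. Under the uniform distribution, for instance, no learner saves more than $84+4\delta\ln(k+1)$ examples, on average over the monomials with given nonzero numbers of positive and negative literals. All constants are independent of $n$, $k$ and $\delta$.

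We also obtain bounds free of $n$ when the bits of an example are *arbitrarily dependent*. Here it suffices to know a bound on the ratio of their variances, and the resulting sample size is optimal up to a constant factor.

## 1. Introduction

A learner that converges quickly is most useful if it can also tell when it is done. Reischuk and Zeugmann [11] studied both questions for the Wholist algorithm, which goes back to Valiant [14] and learns a monomial by deleting every literal contradicted by a positive example. Suppose that $k$ of the $n$ variables are irrelevant, and that each of these is independently set to 1 with probability $p$. Put $q=\min\{p,1-p\}$ and $\psi=1/(1-q)$. The central result of [11] is that the algorithm converges after about $\log_\psi k$ examples on average (Theorem 7 there). From this analysis they derive a *stochastic finite* learner, one that stops and is exactly correct with probability at least $1-\delta$ (cf. also [12] and the survey [16]). Given bounds $p_{low}\le p\le p_{up}$, it takes

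$$\log_{\psi_0}n+\log_{\psi_0}(1/\delta)+O(1),\qquad \psi_0=\min\Big\{\frac1{1-p_{low}},\frac1{p_{up}}\Big\},$$

examples (Theorem 10 and Corollary 13 there). We know of no better bound for this problem.

Stopping thus has three costs in [11]. The learner needs prior knowledge, it pays for $n$ instead of $k$, and it pays for the least favorable admissible parameter instead of the actual one. We show that all three can be avoided for every target with $k\ge1$. Our learner receives only $\delta$, and on average it stops after at most

$$\log_\psi\frac{k+1}{\delta}+O\Big(\frac1q\Big(1+\frac{\ln(1/\delta)}{k}\Big)\Big)$$

examples. For fixed $\delta$ this is $\log_\psi k+O(1/q)$, so the bound for convergence is attained by a learner that stops. An additive term of order $1/q$ is needed even for convergence. For $k=1$ the expected stage of convergence is $1+\frac p{1-p}+\frac{1-p}p$, so the constant 3 in Theorem 7 of the 1998 version of [11] has to depend on $p$. We also find the exact leading constant for every $k$ and $p$, and we compare our learner with every other one up to an additive term.

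Deciding that all irrelevant variables have shown up resembles deciding that a population of unknown size has been seen completely. Stopping rules for uniform sampling of one item at a time were given by Darling and Robbins [2], and more recently by Mizuno and Komatsuzaki [9]. Nayak [10] and Goudie [6] treat Poisson sightings with a common unknown rate, which corresponds to the limit $q\to0$ of our problem. The idea of stopping on a likelihood ratio between neighboring population sizes comes from this literature, in particular [6]. In these models the order of the sightings does not depend on the rate, whereas we have to cope with an unknown $p$ and with many simultaneous sightings. Ferguson and Hardwick [4] allow simultaneous sightings, but with given detection probabilities and a prior on the population size. Colombi, Beraha, Painsky and Favaro [1] give stopping rules for independent bits that find all items whose probability exceeds a prescribed threshold. For exact learning, that threshold is again prior knowledge.

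Several of our tools are borrowed. The martingales in Section 4 are a special case of the two-sample tests of Turner, Ly and Grünwald [13]. Approximating a curved boundary by lines is a standard device (cf. [7]), the lower bounds use Wald's change of measure [15], and optimality up to an additive term has a long history in sequential testing (cf. Lorden [8]). What we need beyond this is that nothing is lost with the number of lines or with the number of candidate monomials, uniformly in $k$ and $p$.

Sections 2 and 3 fix the notation and the model. Section 4 presents the learner, and Section 5 proves the upper and lower bounds (Theorems 2, 4 and 5). Dependent bits are treated in Section 6, and labeled examples in Section 7.

## 2. Preliminaries

A **monomial** $m$ is a conjunction of literals from $\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$, and $L(m)\subseteq\{0,1\}^n$ is the set of its **positive examples**. All targets are assumed to be satisfiable. Bit $i$ is **irrelevant** if neither $x_i$ nor $\bar x_i$ occurs in $m$, and $k=k(m)$ is the number of irrelevant bits. We write $b^i$ for the $i$-th bit of a vector $b$.

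Under the **binomial distribution** on $L(m)$ with parameter $p\in(0,1)$, the irrelevant bits are independent and equal 1 with probability $p$. Throughout, $\delta\in(0,1)$ and

$$q:=\min\{p,1-p\},\qquad \psi:=\frac1{1-q},\qquad \lambda:=\ln\frac{k+1}{\delta}.$$

We write $x^+=\max\{x,0\}$, $\ln^+x=(\ln x)^+$ and $E[X;A]=E[X\mathbf 1_A]$.

We use the following standard facts. If $(X_t)$ is a nonnegative supermartingale and $\sigma$ a stopping time, then $E[X_\sigma;\sigma<\infty]\le E[X_0]$. In particular, $\Pr[\exists t:X_t\ge c]\le E[X_0]/c$. If $(S_t)$ is a random walk from 0 with bounded i.i.d. increments and $E[\sigma]<\infty$, then *Wald's identities* state that $E[S_\sigma]=E[S_1]E[\sigma]$ and, when $E[S_1]=0$, that $E[S_\sigma^2]=E[S_1^2]E[\sigma]$. Consequently, if the increments are at most $c$ and have mean $\mu>0$, then the expected time until $S_t\ge K>0$ is at most $(K+c)/\mu$.

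Let $H(x)=-x\ln x-(1-x)\ln(1-x)$. For integers $j,r\ge1$ and $x\in[0,1]$ define

$$F_{j,r}(x):=(j+r)\,H\Big(\frac{jx}{j+r}\Big)-j\,H(x),\qquad I_j(x):=F_{j,1}(x).$$

The optimal learning rate will turn out to be $I_k(q)$.

LEMMA 1. *Let $F=F_{j,r}$ and $\theta=j/(j+r)$.*

(1) *$F$ is increasing and convex, and $F(0)=0$. On $[0,\frac12]$ we have $F'(x)\le r/(1-x)\le 2r$ and $F''(x)\le4F'(0)$.*

(2) *$\frac q2\le\frac j{j+1}\ln\psi\le I_j(q)\le\ln\psi$.*

(3) *On $[0,\frac12]$ we have $F\ge\rho I_j$, where $\rho=\rho(j,r):=\sum_{i=1}^r\frac j{j+2i-2}$.*

(4) *Let $\ell_a(x):=F(a)+F'(a)(x-a)$ be the tangent to $F$ at $a\in[0,1)$. Then*

$$\exp\ell_a(z/j)=\frac{(1-a)^{j-z}}{\theta^{z}\,(1-\theta a)^{j+r-z}}\qquad(z=0,\dots,j).\tag{1}$$

*Proof.* Differentiation gives

$$F'(x)=j\ln\frac{1-\theta x}{\theta(1-x)}=j\ln\Big(1+\frac r{j(1-x)}\Big),\qquad F''(x)=\frac{\theta r}{(1-x)(1-\theta x)}.$$

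Since $F'(0)=j\ln(1/\theta)\ge j(1-\theta)=\theta r$, Assertion (1) follows.

For $x\le\frac12$ put $y=1/(1-x)\in[1,2]$. The inequalities $2s/(2+s)\le\ln(1+s)\le s$ for $s\ge0$ give $\frac j{j+1}y\le I_j'(x)\le y$. Integrating over $[0,q]$ and using $\ln\psi\ge q$ yields (2).

Let $d_i=j/(j+2i-2)\le1$. By telescoping and concavity,

$$\ln\Big(1+\frac{ry}j\Big)=\sum_{i=1}^r\ln\Big(1+\frac y{j+(i-1)y}\Big)\ge\sum_{i=1}^r\ln\Big(1+\frac{d_iy}j\Big)\ge\rho\ln\Big(1+\frac yj\Big).$$

Thus $F'\ge\rho I_j'$ on $[0,\frac12]$, which gives (3).

Finally, $H(x)-xH'(x)=-\ln(1-x)$ implies $\ell_a(0)=j\ln(1-a)-(j+r)\ln(1-\theta a)$. Together with the formula for $F'(a)$ this proves (4). ∎

## 3. Learning Model and Complexity Measures

A learner reads independent examples drawn from a distribution $D$ on $L(m)$. After each example it either asks for another one, or it outputs a monomial and stops. It may toss coins. The following is the success criterion of [11], stated for a family of pairs $(m,D)$.

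DEFINITION 1. *A learner is **$\delta$-reliable** for a family of pairs $(m,D)$ if, for each of these pairs, it stops almost surely and outputs $m$ with probability at least $1-\delta$.*

Our complexity measure is the expected number of examples read. The **total learning time** also counts the work per example, with arithmetic operations and logarithms at unit cost.

Let $\mathcal B_n$ be the family of all pairs in which $k(m)\ge1$ and $D$ is binomial with an arbitrary parameter $p\in(0,1)$.

The condition $k(m)\ge1$ only excludes concepts that consist of a single vector, and for $\delta<\frac12$ it is necessary. Indeed, if a learner is $\delta$-reliable for $x_1\cdots x_n$, then for some $t$ it outputs this monomial with probability greater than $\frac12$ after at most $t$ copies of $1^n$. On the target $x_2\cdots x_n$ it therefore errs with probability at least $p^t/2$, which exceeds $\delta$ for $p$ close to 1.

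## 4. A Wholist Algorithm That Stops

We number the examples $b_0,b_1,b_2,\dots$. The first one serves as a reference. The learner collects the bits that have changed, and it uses these bits to judge whether a further irrelevant bit could have stayed constant for so long. Put

$$\Lambda_j:=\ln\frac{j+1}{\delta}+8 .$$

***Algorithm $\mathcal S$:***

> Read $b_0$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Read $b_t$. Let $V_t:=\{i\mid b_s^i\ne b_0^i\text{ for some }s\le t\}$ and $j:=|V_t|$. If $j=0$, go to the next round.
> 2. Let $\xi$ be the relative frequency of the rarer value among the $jt$ bits $b_s^i$ with $1\le s\le t$ and $i\in V_t$.
> 3. **if** $t\,I_j(\xi)\ge\Lambda_j$ **then** output the monomial that fixes each bit $i\notin V_t$ to $b_0^i$, and stop.

The output is the current hypothesis of the Wholist algorithm. With one counter per bit, a round takes time $O(n)$.

As an illustration, let $\delta=0.01$ and suppose that four bits have changed, so that $\Lambda_4\approx14.21$. If zeros and ones are equally frequent in these positions, then $I_4(\frac12)\approx0.592$, and the test succeeds from round 24 on. If only a tenth of the entries are zeros, about 152 rounds are required. Neither number depends on $n$.

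Complementing all bits does not affect the stopping rule. *In the proofs of Sections 4 and 5 we therefore assume $p\ge\frac12$*, so that $q=1-p$ is the probability of a 0.

The next lemma bounds the probability that $r$ irrelevant bits stay constant until $j$ others have produced a given amount of evidence.

LEMMA 2. *Let $z_1,z_2,\dots$ be independent and binomially distributed with parameters $j$ and $q$. Put $y_t=(z_1+\dots+z_t)/(jt)$ and $\xi_t=\min\{y_t,1-y_t\}$. For $K\ge1$ let $\tau$ be the first $t\ge1$ with $tF_{j,r}(\xi_t)\ge K$. Then*

$$E[p^{r\tau};\tau<\infty]\le60\,\frac{j+r}{j}\,e^{-K}.$$

*Proof.* We use the notation of Lemma 1. For $a\in[0,\frac12]$, Equation (1) and the binomial theorem give

$$g_a:=(1-q)^r\,E\big[e^{\ell_a(z_1/j)}\big]=\frac{(1-a+qr/j)^j\,(1-q)^r}{(1-\theta a)^{j+r}}.$$

Since $\ell_a$ is affine,

$$X_t^a:=e^{t\ell_a(y_t)}\,p^{rt}\,g_a^{-t},\qquad X_0^a:=1,\tag{2}$$

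is a nonnegative martingale.

*Claim 1.* $g_a\le\exp\big(-r(q-\theta a)^2/2\big)$.

Regard $\ln g_a$ as a function of $q\in[0,1)$. Its derivative is $\frac r{1-a+qr/j}-\frac r{1-q}$. Both the function and this derivative vanish at $q=\theta a$, and the second derivative is at most $-r$. Taylor's theorem proves the claim.

Now let $a_i=i^2/(8K)$ for $i\ge0$, and let $A_i$ be the event that $\tau<\infty$ and $a_i\le\xi_\tau<a_{i+1}$. Only indices with $a_i\le\frac12$ can occur.

*Claim 2.* On $A_i$ we have $\tau\ell_{a_i}(y_\tau)\ge K-1$ and $\tau\ge K/(2ra_{i+1})$.

Write $\xi=\xi_\tau$. Then $(\xi-a_i)^2\le4\xi(\sqrt\xi-\sqrt{a_i})^2\le\xi/(2K)$. By Lemma 1(1),

$$F(\xi)-\ell_{a_i}(\xi)\le2F'(0)(\xi-a_i)^2\le\frac{F'(0)\,\xi}K\le\frac{F(\xi)}K .$$

As $\ell_{a_i}$ is increasing and $y_\tau\ge\xi$, we get $\tau\ell_{a_i}(y_\tau)\ge(1-1/K)\,\tau F(\xi)\ge K-1$. The second inequality follows from $K\le\tau F(\xi)\le2r\tau a_{i+1}$. This proves Claim 2.

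The two claims show that on $A_i$

$$p^{r\tau}\le X_\tau^{a_i}\,e^{1-K}\,e^{-c_i},\qquad\text{where }c_i:=\frac{K(q-\theta a_i)^2}{4a_{i+1}} .$$

Define $s>0$ by $q=\theta s^2/(8K)$. For $i\ge1$,

$$c_i=\frac{\theta^2(s-i)^2(s+i)^2}{32\,(i+1)^2}\ge\frac{\theta^2(s-i)^2}{128}.$$

The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Including the term $i=0$, we get $\sum_ie^{-c_i}\le2+\sqrt{128\pi}/\theta$. Since $E[X_\tau^{a_i};A_i]\le1$ and $e\,(2+\sqrt{128\pi})<60$, the lemma follows. ∎

THEOREM 1. *Algorithm $\mathcal S$ is $\delta$-reliable for $\mathcal B_n$.*

*Proof.* Almost sure termination will follow from Theorem 2. The set $V_t$ contains irrelevant bits only. Hence the output is wrong only if $\mathcal S$ stops in a round $t$ in which $V_t$ is a nonempty proper subset $V$ of the irrelevant bits.

Fix such a set $V$, and let $j=|V|$, $r=k-j$ and $\rho=\rho(j,r)$. Let $z_s$ count the zeros of $b_s$ in $V$, and define $\tau$ as in Lemma 2 with $K=\rho\Lambda_j$. Suppose that $\mathcal S$ stops in round $t$ with $V_t=V$. Then $\tau\le t$ by Lemma 1(3), so the other $r$ irrelevant bits agree with $b_0$ in all of $b_1,\dots,b_\tau$. Conditionally on $b_0$ and on all entries in the positions $V$, this has probability at most $p^{r\tau}$. By Lemma 2,

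$$\Pr[\text{error}]\le60\sum_{j=1}^{k-1}\frac kj\binom kj e^{-\rho(j,k-j)\Lambda_j}.\tag{3}$$

To bound the binomial coefficient, let $d_i=j/(j+2i-2)$ as before. Then

$$\frac1{d_i}\ln\Big(1+\frac ji\Big)=\ln\Big(1+\frac ji\Big)+\frac{2(i-1)}j\ln\Big(1+\frac ji\Big)\le\ln(j+1)+2 .$$

Therefore $\binom kj=\prod_{i=1}^r(1+j/i)\le e^{\rho(\ln(j+1)+2)}$, and so $\binom kje^{-\rho\Lambda_j}\le\delta^\rho e^{-6\rho}$. Moreover,

$$\rho\ge\sum_{i=1}^r\frac1{2i-1}\ge1+\frac12\ln\frac{2r+1}3\qquad\text{and}\qquad\frac kj\le r+1\le\frac23(2r+1).$$

Substituting into (3), and using $\sum_{r\ge1}(2r+1)^{-2}\le\frac14$, we obtain

$$\Pr[\text{error}]\le60\cdot18\,e^{-6}\,\delta\sum_{r\ge1}\frac1{(2r+1)^2}\le270\,e^{-6}\,\delta<\delta .$$

∎

## 5. Average-Case Analysis for Learning from Positive Presentations

Let **STOP** be the number of examples read by $\mathcal S$, including $b_0$. Its distribution depends only on $k$, $p$ and $\delta$. We first bound the time that $\mathcal S$ still needs after an arbitrary stopping time. One choice of that stopping time gives the upper bound. Choosing the stopping time of a competing learner then gives optimality.

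### 5.1. *The Upper Bound*

In this section $\ell_a$ is the tangent to $I_k$ at $a$, $\theta=k/(k+1)$, and $\Lambda=\Lambda_k=\lambda+8$. Let $z_s$ be the number of zeros among the irrelevant bits of $b_s$. For $a\in\{q,p\}$ define

$$W_t:=\sum_{s=1}^t\ell_q(z_s/k),\qquad W_t^a:=\sum_{s=1}^t\ell_a(1-z_s/k),\qquad\Phi_t^a:=e^{\Lambda-W_t}+e^{\Lambda-W_t^a}+kp^t .$$

Equation (1) gives $E[e^{-W_1}]=1-\theta q$ and $E[e^{-W_1^p}]=1-\theta p$. Also $E[e^{-W_1^q}]\le E[e^{-W_1}]$, because $k-z_1$ stochastically dominates $z_1$. These three expectations, and $p$ as well, are at most $1-q/2$. Hence

$$E[\Phi_{t+1}^a\mid b_1,\dots,b_t]\le(1-q/2)\,\Phi_t^a .\tag{4}$$

LEMMA 3. *Let $\sigma\ge0$ be an almost surely finite stopping time for $b_1,b_2,\dots$, possibly using independent coin tosses. Then, for $a\in\{q,p\}$,*

$$E[\mathrm{STOP}]\le E[\sigma]+\frac{2E[\ln^+\Phi_\sigma^a]+4}{q}.$$

*Proof.* Suppose that $\Phi_t^a<1$ and $|V_t|=k$, and put $y_t=(z_1+\dots+z_t)/(kt)$. Since $I_k$ is increasing and lies above its tangents,

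$$t\,I_k(\min\{y_t,1-y_t\})\ge\min\{W_t,W_t^a\}>\Lambda .$$

So $\mathcal S$ has stopped by round $t$. Counting the indices $t\ge0$ at which it has not yet stopped, we get

$$\mathrm{STOP}-1\le\sigma+\big|\{t\ge\sigma:\Phi_t^a\ge1\}\big|+\big|\{t:kp^t<1,\ |V_t|<k\}\big| .$$

As $\Pr[|V_t|<k]\le kp^t$, the last term has expectation at most $1/q$. By (4) and Markov's inequality, the conditional expectation of the middle term, given the history up to $\sigma$, is at most

$$\sum_{s\ge0}\min\big\{1,\ \Phi_\sigma^a(1-q/2)^s\big\}\le\Big\lceil\frac2q\ln^+\Phi_\sigma^a\Big\rceil+\frac2q .$$

Adding up and using $2\le1/q$ proves the lemma. ∎

THEOREM 2. *For every pair in $\mathcal B_n$,*

$$E[\mathrm{STOP}]\le\frac{\lambda}{I_k(q)}+\frac{27+2\Delta}{q},\qquad\text{where }\Delta:=\min\Big\{\frac1{k(1-2q)},\ 4\sqrt{\frac{\lambda+10}k}\Big\}.$$

*For $q=\frac12$ the first term of the minimum is read as $\infty$.*

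*Proof.* We apply Lemma 3 with $a=q$, taking for $\sigma$ the first $t$ with $W_t\ge\Lambda$. The increments of $W$ have mean $I_k(q)$. They are at most 2, because $\ell_q(0)\le0$ and $I_k'(q)\le1/p\le2$. Hence

$$E[\sigma]\le\frac{\lambda+10}{I_k(q)}\le\frac{2(\lambda+10)}q.\tag{5}$$

The martingale (2) with $(j,r,a)=(k,1,q)$, together with $g_q\le1$, gives $E[e^{W_\sigma}p^\sigma]\le1$. Therefore $E[kp^\sigma]\le ke^{-\Lambda}\le1$.

Let $B_t=\sum_{s\le t}(2z_s-k)$ be the excess of zeros over ones. Then $W_t-W_t^q=I_k'(q)B_t/k$, and thus

$$\ln^+\Phi_\sigma^q\le\frac{B_\sigma^+}{kp}+\ln(2+kp^\sigma).$$

By Jensen's inequality the last term has expectation at most $\ln3$.

We bound $E[B_\sigma^+]$ in two ways. Read bit by bit, $B$ is a simple random walk that moves up with probability $q$. For $q<\frac12$ its overall maximum has expectation $\sum_{i\ge1}(q/p)^i=q/(1-2q)$. For every $q\le\frac12$ we have $B_\sigma\le2\sum_{s\le\sigma}(z_s-kq)$, so Wald's second identity gives $E[B_\sigma^+]\le2\sqrt{kpq\,E[\sigma]}$. With (5) and $p\ge\frac12$, the two bounds yield $E[B_\sigma^+]/(kp)\le\Delta$.

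Lemma 3 and $10/I_k(q)\le20/q$ now give

$$E[\mathrm{STOP}]\le\frac\lambda{I_k(q)}+\frac{20+2\Delta+2\ln3+4}q .$$

∎

By Lemma 1(2), $\lambda/I_k(q)\le(1+\frac1k)\log_\psi\frac{k+1}\delta$. Since $\Delta=O(1+\lambda/k)$, we obtain the bound announced in the introduction.

COROLLARY 3. *For every pair in $\mathcal B_n$,*

$$E[\mathrm{STOP}]\le\log_\psi\frac{k+1}\delta+O\Big(\frac1q\Big(1+\frac{\ln(1/\delta)}k\Big)\Big),$$

*and the average total learning time of $\mathcal S$ is $O\big(n\log_\psi\frac{k+1}\delta\big)$. The implied constants are absolute.*

### 5.2. *Lower Bounds for Arbitrary Learners*

A learner may favor particular targets, so we average over renamings of the variables. Let $\mathcal C(u,v)$ be the set of monomials with $u$ positive and $v$ negative literals, where $k=n-u-v\ge1$. We write $\bar E$ for the expectation when $m$ is uniform in $\mathcal C(u,v)$ and the examples are binomially distributed with parameter $p$. A lower bound on $\bar E$ holds for at least one target in $\mathcal C(u,v)$. It holds for every such target if the learner treats all variables alike.

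Let $M$ be any learner. We run it on $b_1,b_2,\dots$, omitting $b_0$. Let $\sigma$ be the number of examples it reads, and let $G$ be the event that its output is correct.

LEMMA 4. *Let $p\ge\frac12$, and let $M$ be $\delta$-reliable for $\mathcal B_n$.*

(1) *If $u\ge1$, then $\bar E[e^{-W_\sigma};G]\le\delta/(k+1)$.*

(2) *If $v\ge1$, then $\bar E[e^{-W_\sigma^p};G]\le\delta/(k+1)$.*

(3) *If $u\ge1$, then $\bar E[p^\sigma;G]\le\delta/(k+1)$. For this, reliability for the pairs with parameter $p$ suffices.*

*Proof.* Let $m'$ arise from $m$ by deleting a positive literal, and let $p'=1-\theta q$. Consider a positive example for $m$ with $z$ zeros among its irrelevant bits. Its probability is $q^z(1-q)^{k-z}$ under $(m,p)$, and $(\theta q)^z(1-\theta q)^{k+1-z}$ under $(m',p')$. By Equation (1), the ratio of the second probability to the first is $e^{-\ell_q(z/k)}$. Summing over the finite sequences from $L(m)$ on which $M$ stops with output $m$, we get

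$$E_{m,p}[e^{-W_\sigma};G]\le\Pr\nolimits_{m',p'}[M\text{ outputs }m].$$

Now choose both $m$ and the deleted literal uniformly. Given $m'$, the monomial $m$ is then uniform among the $k+1$ extensions of $m'$ by a positive literal in an irrelevant position. Each of these is a wrong answer for $m'$. So the right-hand side averages to at most $\delta/(k+1)$, which is (1).

For (2), delete a negative literal and take $p'=\theta p$. The ratio per example is then $e^{-\ell_p(1-z/k)}$. For (3), delete a positive literal and take $p'=p$. The ratio per example is then $p$. ∎

THEOREM 4. *Let $p\ge\frac12$ and $u\ge1$, or let $p\le\frac12$ and $v\ge1$.*

(1) *If $M$ is $\delta$-reliable for $\mathcal B_n$, then $\displaystyle\bar E[\sigma]\ge\frac{(1-\delta)\lambda-\ln2}{I_k(q)}$.*

(2) *If $M$ is $\delta$-reliable just for the pairs in $\mathcal B_n$ with parameter $p$, then $\displaystyle\bar E[\sigma]\ge\frac{(1-\delta)\lambda-\ln2}{\ln\psi}$.*

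*Proof.* We may assume $\bar E[\sigma]<\infty$. Let $\alpha\ge1-\delta$ be the probability of $G$. Since $e^{-W_t}$ is a supermartingale, $\bar E[e^{-W_\sigma};G^c]\le1$. We apply Jensen's inequality on $G$ and on $G^c$ separately. With Wald's identity and Lemma 4(1) this gives

$$I_k(q)\,\bar E[\sigma]=\bar E[W_\sigma]\ge\alpha\ln\frac{\alpha(k+1)}\delta+(1-\alpha)\ln(1-\alpha)=\alpha\lambda-H(\alpha).$$

This proves (1). For (2), replace $W_t$ by $t\ln\psi$ and use Lemma 4(3). ∎

Theorems 2 and 4 determine the cost of not knowing $p$. Fix $p$ and $1\le k<n$, and let $\delta\to0$. For the hardest targets with $k$ irrelevant bits, the optimal average sample size is $(1+o(1))\ln(1/\delta)/I_k(q)$. If $p$ is known, it is $(1+o(1))\ln(1/\delta)/\ln\psi$, by Theorem 4(2) and Theorem 6 below. The ratio $\ln\psi/I_k(q)$ never exceeds $1+1/k$. For $k=1$ and $p=\frac12$ it equals $\ln2\big/\big(\frac32\ln\frac43\big)\approx1.61$.

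The explicit bounds still differ by the term $\Delta$, which is large only if $p$ is very close to $\frac12$ and $\ln(1/\delta)$ is much larger than $k$. Square root terms of this kind are familiar from sequential tests with equally close alternatives (cf. [3]). A direct comparison of the learners eliminates $\Delta$.

THEOREM 5. *Let $u,v,k\ge1$ and $p\in(0,1)$. Every learner $M$ that is $\delta$-reliable for $\mathcal B_n$ satisfies*

$$E[\mathrm{STOP}]\le\bar E[\sigma]+\frac{42+2\delta\ln(k+1)}q .$$

*Proof.* Write $\Phi=\Phi_\sigma^p$, and put $\Phi_0=2e^\Lambda+k$. By Lemma 4,

$$\bar E[\Phi;G]\le\Phi_0\,\frac{\delta}{k+1}\le2e^8+1 .$$

Jensen's inequality therefore gives

$$\bar E[\ln^+\Phi;G]\le\bar E[\ln(1+\Phi\mathbf 1_G)]\le\ln(2e^8+2)<9 .$$

By (4) we have $\bar E[\Phi]\le\Phi_0$. Let $\beta\le\delta$ be the probability of $G^c$. If $\beta=0$, this event contributes nothing. Otherwise we use Jensen's inequality on $G^c$, and the fact that $\beta\ln(1+\Phi_0/\beta)$ increases with $\beta$, to get

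$$\bar E[\ln^+\Phi;G^c]\le\delta\ln\Big(1+\frac{\Phi_0}\delta\Big)\le\delta\ln\frac{3e^\Lambda}\delta=\delta\Big(\ln(k+1)+8+\ln3+2\ln\frac1\delta\Big).$$

Since $\delta\ln(1/\delta)\le1/e$, this is at most $\delta\ln(k+1)+10$. Altogether $\bar E[\ln^+\Phi]\le19+\delta\ln(k+1)$. It remains to apply Lemma 3 with $a=p$ to each target and to average over $\mathcal C(u,v)$. ∎

The competitor in Theorem 5 may be tuned to $n$, $u$, $v$ and $p$, as long as it remains reliable. If $\delta\le1/\ln(k+1)$, it saves at most $44/q$ examples on average.

## 6. Stochastic Finite Learning with Dependent Bits

We now let $D$ be an arbitrary distribution on $L(m)$. Different examples are still independent, but the bits within an example need not be. For an irrelevant bit $i$ put $p_i=\Pr[b^i=1]$.

First we grant the prior knowledge used in [11]. The next theorem replaces $n$ by $k+1$ in Corollary 13 of that paper and drops the independence assumption. The bound holds for every run, and $k=0$ is allowed.

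THEOREM 6. *Let $0<p_{low}\le p_{up}<1$. There is a learner that is $\delta$-reliable for all pairs $(m,D)$ with $p_{low}\le p_i\le p_{up}$ for every irrelevant bit $i$, and that reads at most $1+\lceil\log_{\psi_0}(4(k+1)/\delta)\rceil$ examples.*

*Proof.* Put $f(j)=\lceil\log_{\psi_0}(4(j+1)/\delta)\rceil$. The learner maintains $V_t$ and forms its output as $\mathcal S$ does, but it stops in the first round with $t\ge f(|V_t|)$. This happens by round $f(k)$.

Every irrelevant bit $i$ satisfies $\Pr[i\notin V_t]\le\psi_0^{-t}$. Suppose the learner stops in round $t$ with $j=|V_t|<k$. If $j+1\le k/2$, then at least $k/2$ irrelevant bits are missing from $V_{f(0)}$. The expected number of missing bits is at most $k\delta/4$, so this has probability at most $\delta/2$. If $j+1>k/2$, then $t\ge t_1:=\lceil\log_{\psi_0}(2k/\delta)\rceil$, and some irrelevant bit is missing from $V_{t_1}$. This also has probability at most $\delta/2$. ∎

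Without any assumption on the $p_i$, reliable learning is impossible, since the argument of Section 3 can be applied to a single, almost constant bit. However, the learner need not know how large the $p_i$ are. It suffices that the bits vary on a common scale.

Let $\nu_i=2p_i(1-p_i)$ be the probability that two examples differ in bit $i$, and let $\bar\nu$ be the mean of the $\nu_i$ over the irrelevant bits.

DEFINITION 2. *Let $R\ge1$. A pair $(m,D)$ with $k(m)\ge1$ is **$R$-balanced** if $0<\nu_i\le R\,\nu_{i'}$ for all irrelevant bits $i,i'$.*

All pairs in $\mathcal B_n$ are 1-balanced.

***Algorithm $\mathcal S_R$:***

> Initialize $U:=\emptyset$ and $Y:=0$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Read two new examples, and let $J_t$ be the set of positions in which they differ.
> 2. Set $Y:=Y+|J_t\cap U|$, then $U:=U\cup J_t$ and $j:=|U|$.
> 3. **if** $j\ge1$ and $Y\ge2j\log_{1+1/R}(4j^2/\delta)$ **then** output the monomial that fixes each bit outside $U$ to its value in the first example, and stop.

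THEOREM 7. *Algorithm $\mathcal S_R$ is $\delta$-reliable for the $R$-balanced pairs. On average it reads at most*

$$\frac4{\bar\nu}\Big(1+\log_{1+1/R}\frac{4k^2}\delta\Big)=O\Big(\frac{R\lambda}{\bar\nu}\Big)$$

*examples. Conversely, let $2\le k<n$ and $\delta\le\frac14$. Then every learner that is $\delta$-reliable for the $R$-balanced pairs needs $\Omega(R\lambda/\bar\nu)$ examples on average for some such pair with $k$ irrelevant bits.*

*Proof.* Let $j_t$ and $Y_t$ be the values of $j$ and $Y$ after round $t$, with the process continued indefinitely.

*Claim.* For every integer $1\le N\le k$, the process $X_t:=(N-j_t)^+(1+1/R)^{Y_t/N}$ is a supermartingale.

Once $X_t=0$, it stays 0. So assume $j=j_t<N$. Let $J_{t+1}$ contain $A\le k-j$ new positions and $B\le j$ old ones. Since $N-j\le k-j$ and $B\le N$,

$$(N-j-A)^+\le(N-j)\Big(1-\frac A{k-j}\Big),\qquad\Big(1+\frac1R\Big)^{B/N}\le1+\frac B{RN}.$$

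Multiplying and dropping the nonpositive cross term, we get

$$\frac{X_{t+1}}{X_t}\le1-\frac A{k-j}+\frac B{RN}.$$

The right-hand side is linear in $A$ and $B$, so dependencies between the bits do not affect its conditional expectation. That expectation is at most $1-\min_i\nu_i+\max_i\nu_i/R\le1$. This proves the claim.

Suppose that $\mathcal S_R$ stops in round $t$ with $1\le j=j_t<k$. Let $N$ be the minimum of $k$ and the least power of two exceeding $j$. Then $j<N\le2j$, and the corresponding process satisfies

$$X_t\ge(4j^2/\delta)^{2j/N}\ge N^2/\delta .$$

Since $X_0=N$, the probability that this ever happens is at most $\delta/N$. The possible values of $N$ are $k$ and the numbers $2,4,8,\dots$ below $k$. Their reciprocals sum to at most 1, so the error probability is at most $\delta$.

Next, $Y_t+j_t=\sum_{s\le t}|J_s|$ is a random walk whose increments are at most $k$ and have mean $k\bar\nu$. The learner has stopped once this walk reaches $k+2k\log_{1+1/R}(4k^2/\delta)$. Each round uses two examples, so Wald's identity gives the upper bound.

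For the lower bound, fix any $q_0\in(0,\frac12]$, and define $q\in(0,\frac12]$ by $q(1-q)=q_0(1-q_0)/R$. Make the first $h=\lceil k/2\rceil$ bits irrelevant, each independently equal to 0 with probability $q_0$. In this way every pair in $\mathcal B_{n-h}$ with parameter $1-q$ extends to an $R$-balanced pair. The first $h$ bits can be simulated by coin tosses, so the given learner yields a $\delta$-reliable learner for these binomial pairs.

Apply Theorem 4(2) with $k-h\ge1$ irrelevant bits and $u=n-k$. We have $k-h+1\ge(k+1)/2$. Also $\bar\nu\ge q_0(1-q_0)\ge Rq/2$, and hence $\ln\psi\le2q\le4\bar\nu/R$. So some target requires at least

$$\frac R{4\bar\nu}\big((1-\delta)\lambda-\ln4\big)$$

examples on average. This is $\Omega(R\lambda/\bar\nu)$, because $\delta\le\frac14$ and $\lambda\ge\ln12$. ∎

## 7. Average-Case Analysis for Learning from Informant

Finally, let all $n$ bits be independent and equal to 1 with probability $p$, and let each example carry its label. For a target with $u$ positive and $v$ negative literals, an example is positive with probability $w=p^u(1-p)^v$.

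Theorem 16 of [11] bounds the stage of convergence by about $w^{-1}\log_\psi k$. For fixed $\delta$, this leading term too can be attained by a learner that stops and knows nothing about $p$. Moreover, negative examples remove the restriction $k\ge1$.

THEOREM 8. *There is a learner that is $\delta$-reliable from labeled examples for every satisfiable monomial and every $p\in(0,1)$. On average it reads at most $(\ln(2n)+2)/(qw)$ examples. For $k\ge1$ this average is also at most*

$$\frac1w\Big(\frac\lambda{I_k(q)}+\frac{27+2\Delta}q\Big).$$

*Proof.* Run $\mathcal S$ on the positive examples, and let $h$ be the conjunction of the literals true in all of them. In addition, stop with output $h$ as soon as a positive example has been seen and every literal of $h$ is the only literal of $h$ falsified by some negative example read so far. This is the usual teaching set for a monomial (cf. Goldman and Kearns [5]).

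Every negative example falsifies a literal of $m$, and all literals of $m$ occur in $h$. So the additional rule applies only when $h=m$. For $k\ge1$ the error probability is therefore at most $\delta$ by Theorem 1. For $k=0$ algorithm $\mathcal S$ never stops, so there is no error.

The additional rule applies once the following have been seen:

- a positive example;
- for each irrelevant bit and each of its two values, a positive example with that value;
- for each literal of $m$, an example falsifying this literal and no other literal of $m$.

The first requirement is redundant for $k\ge1$, so there are at most $2n$ requirements. A random example meets any given one with probability at least $qw$. The expected waiting time is thus at most

$$\sum_{t\ge0}\min\{1,\ 2n(1-qw)^t\}\le\frac{\ln(2n)+2}{qw}.$$

For the second bound, note that the positive examples are independent and binomially distributed on $L(m)$. The waiting times for them have mean $1/w$ and are independent of their values. Hence $\mathcal S$ stops after $E[\mathrm{STOP}]/w$ labeled examples on average, and Theorem 2 applies. ∎

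## 8. Conclusions

Stochastic finite learning of monomials under binomial distributions needs no prior knowledge about the parameter, except for concepts consisting of a single vector. The optimal rate is $I_k(q)$, which is within a factor $1+1/k$ of the rate available when $p$ is known (Theorems 2 and 4). One learner with linear update time attains this rate. On monomials with literals of both signs, every reliable competitor gains at most an additive $(42+2\delta\ln(k+1))/q$ on average (Theorem 5). The numerical constants have not been optimized.

Independence of the bits is needed only for this fine analysis. Under arbitrary dependencies the sample size remains logarithmic in $k/\delta$ and free of $n$, given either bounds on the marginals or a bound on the ratio of the variances (Theorems 6 and 7).

Two questions remain open. We have not determined the exact leading constant for balanced distributions. Also, our lower bounds concern positive presentations only, and we do not claim that Theorem 8 makes optimal use of negative examples.
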